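# Topology Slows Natural Gradient Learning in Blind Deconvolution

Claude

*Autonomous unpublished manuscript*

**Abstract**

The natural gradient in the space of linear systems changes a filter by multiplication, so it cannot change the winding number of the filter's determinant. We ask what happens when this number is wrong, as it is from the identity initialization for every nonminimum-phase channel with a weak echo. The averaged learning equation is analyzed near a separating filter, for untruncated two-sided filters and independent white sources. For known, smooth, log-concave non-Gaussian source densities, the Fisher metric with learning rate $1/t$ is proved to leave a mean square error of at least $t^{-1/a-o(1)}$, where $a>1$ is the smallest Fisher information of the standardized sources. For one source, the error is of exact order $t^{-1/a}$ on an open set of initial filters. The corresponding exponent is obtained for the Lie group metric. For one source with $a<2$, the obstruction survives truncation: the likelihood on long causal FIR filters has a spurious local optimum, even for the trivial channel. One step based on the exact output spectra removes the obstruction near a solution.

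## 1 Introduction

Blind deconvolution recovers independent signals from their convolutive mixtures by adapting an inverse filter $W(z)$. Amari (1998, section 8) gave the space of filters an invariant Riemannian metric and obtained the natural gradient $\nabla L\,W^T(z^{-1})W(z)$ (see also Amari, Douglas et al., 1997). The learning rule is equivariant in the sense of Cardoso and Laheld (1996): it depends on the channel $A$ only through the overall system $C=WA$. Amari also showed that the Fisher metric with learning rate $1/t$ is efficient in regular finite-dimensional models, and remarked that this applies to deconvolution when the source densities are available. Stability and efficiency have since been studied by local expansion at a separating filter (Zhang et al., 2000, 2001; Xia and Zhang, 2007). In such an analysis the Hessian determines the speed of learning.

However, the group of invertible filters is not connected. The winding number of $\det C(e^{i\omega})$, which we call the index, is conserved by multiplicative updates. This looks harmless, because a suitable delay gives a separating filter of any index. But the loss chooses the delay by mean square distance, and every mean square neighborhood of a separating filter contains filters of all indices.

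What does natural gradient learning do when the loss pulls it toward a filter of the wrong index? The present paper shows that the error is then governed by a saddle point of a potential on $Gl(m,\mathbf C)$, and not by the Hessian at the solution. In the cases that we solve exactly, the surplus winding is squeezed into a spectral notch, whose width shrinks at the unstable rate of the saddle. For the averaged equation with the Fisher metric, this gives the learning curve $t^{-1/a}$. Thus the more informative the source is, the more slowly the error decays. The lower bound holds for any number of sources. The matching upper bound is proved for one source under a transversality condition.

Conservation of a winding number is elementary, and Esmaeili et al. (2023) identified it as an obstacle to training encoders. Concentration of topological charge is familiar from the harmonic map flow (Struwe, 1985). To our knowledge, neither has been used to find a learning curve for deconvolution. Finite equalizers are known to have undesirable equilibria (Ding et al., 1991) and truncation bias (Douglas et al., 2005). Our spurious minima differ in that they approach a solution contained in the model. The benign landscapes of sparse circular deconvolution (Li and Bresler, 2018) concern a different loss, with no determinant term.

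The learning equation and the index are introduced in section 2. Section 3 shows that frequencies decouple near a solution. Section 4 proves the lower bound, and section 5 gives the exact learning curve. FIR filters are treated in section 6, and a remedy in section 7.

## 2 Natural Gradient in the Group of Filters

**A. Sources and loss**

Let $s_i(t)$, $i=1,\dots,m$, $t\in\mathbf Z$, be mutually independent, with laws depending only on $i$. They have mean 0, variance 1 and finite fourth moments. The learner uses densities $f_i$ such that $\varphi_i=-(\log f_i)'$ has three bounded continuous derivatives. We assume throughout that

$$E[\varphi_i(s_i)s_i]=1,\qquad a_i=E[\varphi_i'(s_i)]>1,\qquad b_i=E[\varphi_i'(s_i)s_i^2]\ge0. \tag{2.1}$$

These conditions hold when $f_i$ is the true density and is log-concave and non-Gaussian. In that case $a_i$ is its Fisher information for location. We put $\Lambda=\operatorname{diag}(a_i)$.

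A filter is a series $C(z)=\sum_{k\in\mathbf Z}C_kz^{-k}$ with real $m\times m$ coefficients whose response $C(\omega)$ at $z=e^{i\omega}$ is continuously differentiable. It is invertible when $\det C(\omega)$ never vanishes. We write $C'=dC/d\omega$, $C^*$ for the conjugate transpose, $|\cdot|$ for the Frobenius norm and $\langle\cdot\rangle$ for the average over $\omega$. We put

$$\|C\|^2=\langle|C|^2\rangle,\qquad \|C\|_\infty=\max_\omega|C(\omega)|,\qquad (X,Y)=\langle\operatorname{Re}\operatorname{tr}X^*Y\rangle .$$

The channel $A$ and the filter $W$ are invertible, and the output is $\boldsymbol y=C(z)\boldsymbol s$ with $C=WA$. Up to a constant, the expected negative log likelihood per sample is

$$L(C)=-\langle\log|\det C|\rangle-\sum_iE[\log f_i(y_i(0))] \tag{2.2}$$

(cf. Breidt et al., 1991). For minimum-phase $W$, Jensen's formula reduces it to the loss (8.1) of Amari (1998).

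After relabeling and delaying the sources, we take the separating filter under study to be $I$. We put

$$v=C-I,\qquad \varepsilon=\|v\|,$$

so that $\varepsilon^2=E|\boldsymbol y(t)-\boldsymbol s(t)|^2$ is the mean square error.

**B. Two invariant metrics**

A deviation $dC=XC$ changes the loss by $dL=-(Z,X)$, where

$$Z=I-gC^*,\qquad g(\omega)=\sum_kE[\varphi(\boldsymbol y(0))\boldsymbol s(-k)^T]e^{-ik\omega}. \tag{2.3}$$

Here $gC^*$ is the cross spectrum of $\varphi(\boldsymbol y)$ and $\boldsymbol y$, which is observable. The Hessian of $L$ at $I$ is

$$HX=\Lambda X+X^*+\Delta(X),\qquad \Delta(X)=\operatorname{diag}\{(b_i-a_i)X_{0,ii}\}, \tag{2.4}$$

as Lemma 1 will show.

We measure $dC$ by $(X,GX)$. The *Lie group metric* has $G$ equal to the identity, and gives the natural gradient (8.8) of Amari (1998). The *Fisher metric* has $G=H$, which is the Fisher information per sample when the $f_i$ are true. Let $G_0$ be the part of $G$ that acts at each frequency separately, that is, $G_0X=X$ or $G_0X=\Lambda X+X^*$, respectively. By (2.1), $G_0$ and $G$ are positive definite. They differ only on the invariant subspace of constant diagonal matrices.

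The averaged learning equation is

$$\frac{dC}{d\tau}=(G^{-1}Z)\,C. \tag{2.5}$$

Along it $L$ does not increase. The time $\tau$ is the accumulated learning rate, so that $\eta_t=1/t$ corresponds to $\tau=\log t$. The exponent in our results is

$$\mu=\begin{cases}1-1/\max_i a_i&\text{for the Lie group metric,}\\ 1/\min_i a_i&\text{for the Fisher metric.}\end{cases} \tag{2.6}$$

**C. The index**

Let $\operatorname{ind}C$ be the winding number of $\det C(\omega)$ around 0, and let $\beta(C)=\max_\omega|(\arg\det C)'|$.

**Theorem 1.** The index is constant along (2.5). If $\operatorname{ind}C\ne0$, then $\|C-I\|_\infty\ge1$ and

$$\varepsilon^2\ge c_m/\beta(C), \tag{2.7}$$

where $c_m>0$ depends only on $m$. For $m=1$ the eye is then closed, that is, $\sum_{k\ne0}|C_k|\ge|C_0|$.

Consider also any on-line rule $W^{(t+1)}=(I+\eta_tX_t)W^{(t)}$, where $X_t$ has lags $|k|\le d_t$ and $\eta_t\|X_t\|_\infty\le1/2$. If $\operatorname{ind}C^{(1)}\neq0$, then on every sample path

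$$\varepsilon_t^2\ge\frac{c_m}{\beta(C^{(1)})+2\sqrt m\sum_{u<t}\eta_ud_u\|X_u\|_\infty}. \tag{2.8}$$

**Proof.** A solution of (2.5) is a homotopy of invertible filters, so its index is constant. If $\|C-I\|_\infty<1$, the segment from $I$ to $C$ is such a homotopy, and the index is 0. The same argument applied to $C/C_0$ gives the statement on the eye.

If the index is nonzero, then $\beta\ge1$ and $\det C$ is negative at some frequency. Hence $\operatorname{Re}\det C\le0$ on an arc of length $\pi/\beta$. Such matrices are at a positive distance from $I$, which gives (2.7).

Each factor $I+\eta_tX_t$ has index 0. It increases $\beta$ by at most $\max|\operatorname{tr}\{(I+\eta_tX_t)^{-1}\eta_tX_t'\}|$. Bernstein's inequality $\|X_t'\|_\infty\le d_t\|X_t\|_\infty$ now gives (2.8). ∎

For example, suppose that $\eta_t=O(1/t)$ and that $d_t$ and $\|X_t\|_\infty$ grow at most like powers of $\log t$. Then the error is at least an inverse power of $\log t$. We show next that the obstruction remains when all lags are used and there is no sampling noise.

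## 3 Frequencies Decouple near a Separating Filter

For a single matrix $C\in Gl(m,\mathbf C)$, with $v=C-I$, we define

$$V(C)=-\log|\det C|+\operatorname{Re}\operatorname{tr}v+\tfrac12|\Lambda^{1/2}v|^2,\qquad Q(C)=I-(I+\Lambda v)C^*. \tag{3.1}$$

Then $dV=-\operatorname{Re}\operatorname{tr}Q^*X$ for $dC=XC$. Hence $F(C)=\{G_0^{-1}Q(C)\}C$ is the negative gradient of $V$ for the right-invariant metric defined by $G_0$. Below, $c$ and $M$ denote positive constants that may change from line to line.

**Lemma 1.** Equation (2.5) is locally well posed in the $C^1$ norm. For $\varepsilon\le1$,

$$g=I+\Lambda v+\Delta(v)+h,\qquad |h|\le M\varepsilon(\varepsilon+|v|),\qquad |h'|\le M\varepsilon\|C'\|_\infty, \tag{3.2}$$

$$L(C)-L(I)=\langle V(C)\rangle+\tfrac12\sum_i(b_i-a_i)v_{0,ii}^2+O(\varepsilon^3). \tag{3.3}$$

**Proof.** Fix $i$, and write $y=y_i(0)=\sum_\alpha w_\alpha s_\alpha$, where $\alpha=(j,k)$ and $s_\alpha=s_j(-k)$. The variable $y_\alpha=y-w_\alpha s_\alpha$ is independent of $s_\alpha$. Expanding $\varphi_i(y)$ and $\varphi_i'(y)$ around $y_\alpha$, we obtain

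$$E[\varphi_i(y)s_\alpha]=\kappa_iw_\alpha+w_\alpha^2\psi_\alpha,$$

where

$$\kappa_i=E[\varphi_i'(y)],\qquad \psi_\alpha=\int_0^1E\big[\{(1-u)s_\alpha^3-s_\alpha\}\,\varphi_i''(y_\alpha+uw_\alpha s_\alpha)\big]du .$$

The $\psi_\alpha$ are bounded, and $\kappa_i$ and $\psi_\alpha$ are Lipschitz in $w\in\ell^2$, uniformly in $\alpha$. We have $\sum|k||C_k||\tilde C_k|\le\|C\|\|\tilde C'\|$ for any two filters. It follows that $g$ is a filter which is Lipschitz in $C$ on $C^1$-bounded sets. This gives well-posedness.

Now put $y=s_i(0)+\xi$, so that $E\xi^4\le M\varepsilon^4$. Then $\kappa_i=a_i+O(\varepsilon)$. For $\alpha=(i,0)$, expansion around $s_i(0)$ gives

$$E[\varphi_i(y)s_\alpha]=1+b_iv_{0,ii}+O(\varepsilon^2).$$

Therefore $h=\operatorname{diag}(\kappa_i-a_i)v+\tilde h$, where $\tilde h_0=O(\varepsilon^2)$ and $\tilde h_k=O(|v_k|^2)$ for $k\ne0$. Summing these coefficients, with and without the weight $|k|$, gives (3.2).

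Finally, we expand $-\log f_i(s_i(0)+\xi)$ to second order. The expected terms are $v_{0,ii}$ and $\frac12\{a_iE\xi^2+(b_i-a_i)v_{0,ii}^2\}$, and the remainder is $O(\varepsilon^3)$. This gives (3.3). ∎

**Lemma 2.** The sublevel sets of $V$ are compact, and $V\ge c|v|^2$. Every critical point is Hermitian and commutes with $\Lambda$. On the eigenspace $\Lambda=a$, its eigenvalues are $1$ or $-1/a$. At every critical point the Hessian of $V$ is at least $-\mu G_0$.

**Proof.** Compactness is clear from (3.1). Put $\Gamma=\Lambda^{1/2}C$ and $B=\Lambda^{1/2}-\Lambda^{-1/2}>0$. The equation $Q=0$ reads $\Gamma-(\Gamma^*)^{-1}=B$. With the polar decomposition $\Gamma=PU$, it becomes $(P-P^{-1})U=B$.

Hence $(P-P^{-1})^2=B^2$, so that $P-P^{-1}$, and therefore $P$, commutes with $B$. Thus $U=(P-P^{-1})^{-1}B$ and $\Gamma$ are Hermitian and commute with $B$. The equation $\Gamma-\Gamma^{-1}=B$ gives the eigenvalues.

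Each eigenvalue $-1/a$ contributes $\log a+(a^2-1)/(2a)>0$ to $V$. So $I$ is the unique global minimum. It is nondegenerate and $V$ grows quadratically, whence $V\ge c|v|^2$.

At a critical point we have $CC^*\ge\Lambda^{-2}$. With $Y=\Lambda^{1/2}X\Lambda^{-1/2}$, the Hessian in the direction $XC$ is

$$\operatorname{Re}\operatorname{tr}X^2+|\Lambda^{1/2}XC|^2\ \ge\ \operatorname{Re}\operatorname{tr}Y^2+|Y\Lambda^{-1/2}|^2. \tag{3.4}$$

Note that $|\operatorname{tr}Y^2|=|\operatorname{tr}X^2|\le\min(|X|^2,|Y|^2)$. For the Lie group metric, (3.4) is therefore at least $-(1-1/\max a_i)|\operatorname{tr}X^2|\ge-\mu|X|^2$.

For the Fisher metric, the form $G_0$ equals $\operatorname{Re}\operatorname{tr}Y^2+|Y\Lambda^{1/2}|^2$. Adding $\mu$ times this to (3.4) gives at least

$$\operatorname{tr}Y\{\Lambda^{-1}+\mu\Lambda-(1+\mu)I\}Y^*.$$

This is nonnegative, because $1/a+\mu a-1-\mu=(a-1)(\mu-1/a)$. ∎

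By (3.2), $Z=Q(C)-\{\Delta(v)+h\}C^*$. Since $Q=-v^*-\Lambda v-\Lambda vv^*$, we also have $\langle Z\rangle=O(\varepsilon)$. For $\varepsilon\le1$, equation (2.5) thus takes the form

$$\frac{\partial C}{\partial\tau}=F(C)+N,\qquad |NC^{-1}|\le M\varepsilon(1+|C|^2). \tag{3.5}$$

When the values of $C$ lie in a fixed compact subset of $Gl(m,\mathbf C)$, we have further

$$|N|\le M\varepsilon,\qquad |N'|\le M\varepsilon\|C'\|_\infty. \tag{3.6}$$

Each frequency therefore descends the same potential $V$, up to a coupling of the size of the root mean square error.

Outside a compact subset of $Gl(m,\mathbf C)$ we have $|Q|\ge c(1+|C|^2)$. This is clear for large $|C|$. For bounded $C$ it holds because $Q$ does not vanish at singular matrices. By (3.5), $V(C(\tau,\omega))$ decreases outside that set whenever $\varepsilon$ is below a fixed constant $\varepsilon_1$. So, as long as $\varepsilon\le\varepsilon_1$, all values stay in one compact sublevel set $\Omega$ of $V$. By (3.6), $\|C'\|_\infty$ then grows at most exponentially, and the solution can be continued.

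**Theorem 2.** There are $\varepsilon_1,c_1>0$ such that

$$L(C)-L(I)\ge c_1\varepsilon^2\qquad\text{for }\varepsilon\le\varepsilon_1. \tag{3.7}$$

A solution starting in

$$\mathcal T=\{C:\ \varepsilon<\varepsilon_1,\ L(C)-L(I)<c_1\varepsilon_1^2\}$$

exists for all $\tau$ and stays in $\mathcal T$. There is $\varepsilon_2>0$ such that $\mathcal T$ contains every invertible causal channel with $A_0=I$ and $\|A-I\|\le\varepsilon_2$. Such a channel has nonzero index exactly when it is nonminimum-phase.

**Proof.** Split $v=v^{(1)}+v^{(2)}$ according to whether $|v(\omega)|\le\gamma$ or not. We use Taylor's formula for $V$ on the first set and $V\ge c|v|^2$ on the second. Since $|\langle v^{(2)}\rangle|\le\varepsilon^2/\gamma$, (3.3) gives

$$L(C)-L(I)\ge\tfrac12(v^{(1)},Hv^{(1)})-M\gamma\|v^{(1)}\|^2+c\|v^{(2)}\|^2-M\varepsilon^3/\gamma .$$

Choosing $\gamma$ and then $\varepsilon_1$ small proves (3.7). Since $L$ does not increase, a solution starting in $\mathcal T$ cannot reach $\varepsilon=\varepsilon_1$.

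For causal $A$ with $A_0=I$, Jensen's formula gives $\langle\log|\det A|\rangle\ge0$. Hence $L(A)-L(I)\le M\|A-I\|^2$ by (3.3). By the argument principle, $-\operatorname{ind}A$ is the number of zeros of $\det A(z)$ in $|z|>1$. ∎

The usual initialization $W=I$ gives $C=A$. For these nonminimum-phase channels, learning is therefore held near $I$ forever, but it never reaches the connected component of $I$.

**Remark:** Nonminimum phase is typical of long echoes (cf. Neely and Allen, 1979). Let $A(z)=1+\sigma n^{-1/2}\sum_{k=1}^n\xi_kz^{-k}$ with independent standard normal $\xi_k$. As $n\to\infty$, the values of $A$ at almost every pair of frequencies converge in law to independent copies of $1+\sigma\zeta$, where $\zeta$ is standard complex normal. The moments of $\log|A(\omega)|$ are bounded, because $\operatorname{Re}A(\omega)$ has a bounded density. Hence $\langle\log|A|\rangle\to E\log^+|\sigma\zeta|>0$ in probability. By Jensen's formula, $A$ is nonminimum-phase with probability tending to 1, however small $\sigma>0$ is.

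## 4 A Wrong Index Slows Learning

**Theorem 3.** Let $C(\tau)$, $\tau\ge0$, be a solution of (2.5) with nonzero index. Suppose that it starts in $\mathcal T$, or that $\varepsilon(\tau)\to0$. Then

$$\liminf_{\tau\to\infty}\frac1\tau\log\varepsilon(\tau)^2\ge-\mu. \tag{4.1}$$

In particular, the Fisher metric with $\tau=\log t$ gives $\varepsilon^2\ge t^{-1/\min a_i-o(1)}$.

**Proof.** For a solution in $\mathcal T$ the values lie in a compact set $\Omega$. By (3.3) and (3.7), the nonincreasing quantity $L-L(I)$ is then comparable to $\varepsilon^2$. So $\varepsilon$ is either bounded away from 0 or tends to 0, and we may assume the latter. From some time on, the values lie in a compact sublevel set $\Omega$ of $V$.

Let $\Phi_T$ be the flow of $F$. The logarithmic growth rate of a tangent vector is at most the largest eigenvalue of the negative Riemannian Hessian of $V$. Fix $\gamma>0$. By Lemma 2, the compact subset of $\Omega$ where this eigenvalue is at least $\mu+\gamma$ contains no critical point. Since $V$ decreases there at a rate bounded below, every orbit spends a uniformly bounded time in it. Hence

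$$\|d\Phi_T\|\le M_\gamma e^{(\mu+\gamma)T}\quad\text{on }\Omega$$

(cf. Schreiber, 1998, for the general principle). We fix $T$ so large that this bound is at most $e^{(\mu+2\gamma)T}$ in the Euclidean norm.

Put $D(\tau)=\|C'(\tau)\|_\infty$. Differentiating (3.5) in $\omega$ and using (3.6), we have

$$\frac{\partial C'}{\partial\tau}=dF(C)\,C'+O(\varepsilon D).$$

On $[\tau,\tau+T]$, Gronwall's inequality bounds $D$ by $e^{MT}D(\tau)$. It also shows that $C(\cdot,\omega)$ is within $o(1)$ of the $\Phi$-orbit of $C(\tau,\omega)$, uniformly in $\omega$, as $\tau\to\infty$. Therefore

$$D(\tau+T)\le\{e^{(\mu+2\gamma)T}+o(1)\}D(\tau).$$

Since $\gamma$ is arbitrary, $\limsup\tau^{-1}\log D\le\mu$. On $\Omega$ we have $\beta(C)\le MD$, and (2.7) gives (4.1). ∎

For the Lie group metric the rate $\mu$ is always less than 1, although the Hessian at the solution can be arbitrarily large.

## 5 The Exact Learning Curve for One Source

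Let $m=1$, drop the subscript of $a$ and $b$, and write $C(\omega)=\rho e^{i\theta}$. Let $\lambda$ be the smallest eigenvalue of $G^{-1}H$. It is $\min(a-1,1+b)$ for the Lie group metric and 1 for the Fisher metric. In both cases $2\lambda>\mu$. Linearization at the solution predicts that $\varepsilon^2$ decays like $e^{-2\lambda\tau}$.

**Theorem 4.** For each $K>1$ there is $\varepsilon_K>0$ with the following property. Suppose that the initial filter satisfies $\varepsilon\le\varepsilon_K$, $1/K\le\rho\le K$, and

$$|\theta'|\ge\|C'\|_\infty/K\quad\text{wherever }|\theta-\pi|\le1/K \pmod{2\pi}. \tag{5.1}$$

Then the solution exists for all $\tau$, and one of the following holds.

(i) The initial response meets the negative real axis, as it must when the index is nonzero. Then

$$c\,e^{-\mu\tau}\le\varepsilon(\tau)^2\le Me^{-\mu\tau}, \tag{5.2}$$

with constants depending on the initial filter. Moreover, $C(\tau,\omega)\to-1/a$ on a finite nonempty set of frequencies, and $C(\tau,\omega)\to1$ at all other frequencies.

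(ii) The initial response avoids the negative real axis. Then $\varepsilon(\tau)^2\le e^{-(2\lambda-o(1))\tau}$.

**Proof.** Put $\varepsilon_0=\varepsilon(0)$. We work on the maximal time interval on which

$$\varepsilon(\tau)\le\varepsilon_0^{1/2}e^{-\mu\tau/2}, \tag{5.3}$$

and prove a strictly better bound there. On this interval the values stay in a compact set $\Omega$ determined by $K$, and $\int\varepsilon\,d\tau\le M\varepsilon_0^{1/2}$. In this proof $M$ depends only on $K$ and the model, while $M_\gamma$ depends also on a parameter $\gamma\le1/K$. We first choose $\gamma$ small and then $\varepsilon_K$ small.

In polar coordinates (3.5) reads

$$\begin{aligned}\partial_\tau\log\rho&=p\{1-a\rho^2+(a-1)\rho\cos\theta\}+O(\varepsilon),\\ \partial_\tau\theta&=-q(a-1)\rho\sin\theta+O(\varepsilon).\end{aligned} \tag{5.4}$$

Here $(p,q)=(1,1)$ for the Lie group metric, and $(p,q)=(1/(a+1),1/(a-1))$ for the Fisher metric. Let $J$ be the Jacobian of the main terms with respect to $(\log\rho,\theta)$. Its off-diagonal entries are $O(|\sin\theta|)$. At the two critical points it equals

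$$J(1)=-\operatorname{diag}\{p(a+1),\,q(a-1)\},\qquad J(-1/a)=\operatorname{diag}\{-p(a+1)/a,\ \mu\}.$$

*Step 1. The path of one frequency.* Let $S$ be the sector $|\theta-\pi|\le\gamma$, and let $U=\{V\le\gamma^2\}$. On $U$ we have $|v|\le M\gamma$. The field (5.4) points outward on the edges of $S$, so a frequency that is outside $S$ never enters it later. In $\Omega$, outside the interiors of $S$ and $U$, there is no critical point, and $V$ decreases at a rate bounded below. Thus a frequency outside $S$ reaches $U$ within a time $T_\gamma$ and remains there.

Inside $S$, put $\vartheta=\theta-\pi$. Since $1-a\rho^2-(a-1)\rho=(1-a\rho)(1+\rho)$, we have

$$\partial_\tau|\vartheta|\ge c|\vartheta|-M\varepsilon,\qquad \partial_\tau|\log a\rho|\le-c|\log a\rho|+M(|\vartheta|+\varepsilon).$$

Integrating over the time spent in $S$, we obtain

$$\int|\vartheta|\,d\tau\le M\gamma,\qquad \int|\log a\rho|\,d\tau\le M,\qquad \int|J-J(-1/a)|\,d\tau\le M. \tag{5.5}$$

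*Step 2. Growth of the phase slope.* Put $u=(u_1,u_2)=\partial_\omega(\log\rho,\theta)$ and $D(\tau)=\max_\omega|u|$. By (3.6),

$$\partial_\tau u=Ju+O(\varepsilon D).$$

Consider the propagator of $\partial_\tau u=Ju$ over a time $T$. Its norm is at most $Me^{\mu T}$ inside $S$, by (5.5). It is at most $M_\gamma$ during the passage from $S$ to $U$, and at most 1 inside $U$. Variation of constants and Gronwall's inequality give

$$D(\tau)\le M_\gamma D(0)e^{\mu\tau}. \tag{5.6}$$

For a frequency that is still in $S$, a second application gives

$$|u|\le M(1+M_\gamma\varepsilon_0^{1/2})D(0)e^{\mu\tau}\le MD(0)e^{\mu\tau}.$$

We insert this into the equation for $u_2$ and use (5.5). The result is

$$e^{-\mu\tau}u_2(\tau)=\exp\Big\{\int_0^\tau(J_{22}-\mu)\Big\}\Big[u_2(0)+O\big((\gamma+M_\gamma\varepsilon_0^{1/2})D(0)\big)\Big].$$

The exponential factor lies between $1/M$ and $M$, and $|u_2(0)|\ge D(0)/K^2$ by (5.1). Hence, as long as the frequency is in $S$, the slope $\theta'$ keeps its sign and

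$$|\theta'|\ge D(0)e^{\mu\tau}/M. \tag{5.7}$$

*Step 3. Width of the notch.* Let $\mathcal S_\tau$ be the set of frequencies in $S$ at time $\tau$. These sets decrease with $\tau$. Since $|v|\ge1$ on $S$, their measures satisfy $|\mathcal S_\tau|\le2\pi\varepsilon(\tau)^2$.

By (5.1), $\mathcal S_0$ consists of finitely many arcs, on each of which $\theta$ crosses $S$ monotonically. Each arc has length at least $2\gamma/D(0)$. In case (ii) there is no such arc.

Fix one arc. Its endpoints leave $S$ through opposite edges and never return. Wherever the response lies in $S$, the slope has the fixed sign of Step 2. So the part of the arc in $\mathcal S_\tau$ is a single arc, on which $\theta$ again crosses the whole sector. By (5.7), its length lies between $2\gamma/D(\tau)$ and $2\gamma Me^{-\mu\tau}/D(0)$. Therefore

$$|\mathcal S_\tau|\le M|\mathcal S_0|e^{-\mu\tau}\le M\varepsilon_0^2e^{-\mu\tau}. \tag{5.8}$$

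In case (i), (5.6) also gives the lower bound in (5.2).

*Step 4. The remaining error.* By (3.2), $\partial_\tau v=-G^{-1}Hv+O(|v|^2+\varepsilon^2)$ at each frequency. Since $\varepsilon^3\le\langle|v|^3\rangle$, we have

$$\frac d{d\tau}(v,Gv)\le-2\lambda(v,Gv)+M\langle|v|^3\rangle. \tag{5.9}$$

For $\tau\le T_\gamma$ we use $\langle|v|^3\rangle\le M\varepsilon^2$. For $\tau\ge T_\gamma$, Step 1 gives

$$\langle|v|^3\rangle\le M\gamma\varepsilon^2+M|\mathcal S_{\tau-T_\gamma}|.$$

For small $\gamma$ we have $2\lambda-M\gamma>\mu$. Thus (5.8) and (5.9) yield

$$\varepsilon(\tau)^2\le M_\gamma\varepsilon_0^2e^{-\mu\tau}.$$

This improves (5.3) strictly when $\varepsilon_K$ is small. All the estimates therefore hold for every $\tau$, proving (5.2).

Each arc shrinks to one frequency, which stays in $S$ forever. There $C\to-1/a$, because the first two integrands in (5.5) are integrable and have bounded derivatives. Every other frequency enters $U$, where the flow is contracting and the perturbation tends to 0, so that $C\to1$. In case (ii) this convergence is uniform. Then $\langle|v|^3\rangle=o(\varepsilon^2)$, and (5.9) gives the stated rate. ∎

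As an example, consider the two channels

$$A_\pm(z)=1\pm\frac{2\delta z^{-1}}{1-(1-\delta)z^{-1}}. \tag{5.10}$$

Their echoes have the same energy $4\delta/(2-\delta)$ and differ only in sign. The response of $A_+$ is a circle in the right half-plane. That of $A_-$ is the circle with diameter $[-1,(2+\delta)/(2-\delta)]$, which has index $-1$. We have $\|A_-'\|_\infty=2/\delta$, and $A_-(\omega)\to(ix-1)/(ix+1)$ in $C^1$ on bounded sets of $x=\omega/\delta$. For small $\delta$, both channels and $C^1$ neighborhoods of them satisfy Theorem 4 with $K=4$. Starting from $W=1$, the Fisher metric with $\tau=\log t$ gives

$$\varepsilon^2\le t^{-2+o(1)}\quad\text{for }A_+,\qquad\qquad \varepsilon^2\asymp t^{-1/a}\quad\text{for }A_- .$$

The averaged equation describes the systematic part of the error. This part is negligible on the statistical scale $1/t$ for $A_+$, but it exceeds that scale for $A_-$. The defect can be observed, since the output spectrum $|C|^2$ tends to $1/a^2$ at the center of the notch.

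Diagonal filters stay diagonal under (2.5), and their entries evolve separately. We may place $A_-$ on the source that determines (2.6), and 1 on the others. This shows that the exponent in Theorem 3 is sharp for every $m$ and for both metrics.

## 6 Spurious Minima in the Space of FIR Filters

A filter of bounded length cannot form an arbitrarily narrow notch. One might hope that truncation therefore forces a zero across the unit circle and corrects the index. We show that it can instead freeze the defect.

Let $m=1$ and $A=1$. We consider the FIR model $W(z)=\sum_{k=-d'}^dW_kz^{-k}$, which contains the solution $W=1$, and put $n=d+d'$. By Jensen's formula, the loss (2.2) extends continuously to nonzero filters with zeros on the circle. The proofs of (3.3) and (3.7) apply to these filters without change.

**Theorem 5.** Suppose that $d'=0$ and $a<2$, or that $0\le d'\le d$ and $a\le1.11$. For all large $d$, the loss on the FIR model has a local minimum $W^\sharp$ of nonzero index, with

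$$c/d\le L(W^\sharp)-L(1)\le M/d .$$

It lies in the interior of a compact set, not containing the solution, which no continuous path of nonincreasing loss can leave.

**Proof.** We first bound the loss of a filter that has a zero on the unit circle and satisfies $\varepsilon=O(d^{-1/2})$. By reflecting zeros, we obtain a minimum-phase filter $\sum_{k=0}^nP_kz^{-k}$ with the same modulus on the circle. Then $\log|P_0|=\langle\log|W|\rangle$. This filter still has a zero on the circle, so the Cauchy–Schwarz inequality gives $P_0^2\le n(\|W\|^2-P_0^2)$. The same inequality applied to $W$ gives a bound on $\varepsilon$. Together,

$$-\langle\log|W|\rangle\ge\tfrac12\log(1+1/n)-\tfrac12\log\|W\|^2,\qquad \varepsilon^2\ge v_0^2+(1+v_0)^2/n .$$

We have $V=-\log|W|+\frac12(|W|^2-1)+\frac12(a-1)|v|^2$ and $\|W\|^2=1+2v_0+\varepsilon^2$. Substituting into (3.3), we obtain

$$L(W)-L(1)\ge\frac a{2n}+\frac{1+b}2v_0^2-O(d^{-3/2}). \tag{6.1}$$

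We next construct a filter below this barrier. For fixed $y>0$, put $x=e^{y/d}$ and

$$W^y(z)=1-\frac{\sum_{k=1}^dx^{-k}z^{-k}}{\sum_{k=1}^dx^{-2k}} .$$

This filter vanishes at $z=x>1$, so that $\langle\log|W^y|\rangle\ge y/d$. It has $v_0=0$ and $\varepsilon^2=1/\sum x^{-2k}$. Hence

$$L(W^y)-L(1)\le\frac{\ell(y)}d+O(d^{-3/2}),\qquad \ell(y)=\frac{ay}{1-e^{-2y}}-y. \tag{6.2}$$

Since $\ell(y)=a/2+(a/2-1)y+O(y^2)$, we have $\ell(y)<a/2$ for small $y$ when $a<2$. Also $\ell(2)<2.038a-2<a/4$ when $a\le1.11$. In either case there are constants $y$ and $\ell_1$, independent of $d$, such that $\ell(y)<\ell_1$ and $\ell_1$ is strictly below $a/2$ or $a/4$, respectively. These last two numbers are lower bounds for $ad/(2n)$.

Let $\mathcal K$ be the connected component containing $W^y$ of the compact set

$$\{W:\ \varepsilon\le\varepsilon_1,\ L(W)-L(1)\le\ell_1/d\}.$$

By (3.7), $\varepsilon=O(d^{-1/2})$ on $\mathcal K$, so a path of nonincreasing loss cannot leave it. By (6.1), no member of $\mathcal K$ vanishes on the circle. All its members therefore have the index of $W^y$, which is negative. They also share its sign at $z=1$, which is negative. The latter gives $\varepsilon^2\ge1/(n+1)$.

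A minimizer of $L$ on $\mathcal K$ has $L-L(1)<\ell_1/d$. It is thus an interior point and a local minimum. The lower bound on its loss follows from (3.7). ∎

The theorem applies to the averaged natural gradient flow of (2.2) for every Riemannian metric on the FIR model. The logistic density has $a=\pi^2/9<1.11$, so it is covered even for two-sided filters.

## 7 Removal of the Obstruction

To change the index we need a step that is not small at every frequency. Such a step can be computed from the output spectrum $P=CC^*$ and the cross spectrum $R=gC^*$. It is a version of the super-exponential iteration of Shalvi and Weinstein (1993). We define

$$\hat C=\{(\Lambda-I)^{-1}(\Lambda P-R)\}^*,\qquad W_{\rm new}=\hat C^{-1}W. \tag{7.1}$$

**Theorem 6.** For any $m$ there is $\varepsilon_3>0$ such that the following holds. If $C$ is invertible and $\varepsilon(1+\|C\|_\infty)\le\varepsilon_3$, then $\hat C$ is invertible, $C_{\rm new}=W_{\rm new}A$ has index 0, and

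$$\|C_{\rm new}-I\|_\infty\le M\varepsilon(1+\|C\|_\infty).$$

For $m=1$, learning from $C_{\rm new}$ has the rate of Theorem 4(ii).

**Proof.** By (3.2), $\Lambda C-g=\Lambda-I-\Delta(v)-h$. Hence $\hat C=C(I-Y^*)$, where $Y=(\Lambda-I)^{-1}\{\Delta(v)+h\}$ satisfies $\|Y\|_\infty\le M\varepsilon(1+\|C\|_\infty)$. Thus $C_{\rm new}=(I-Y^*)^{-1}$, and the claims follow from Theorems 1 and 4. ∎

## Conclusions

The present paper shows that natural gradient learning in the group of filters depends on a topological invariant which the Hessian does not detect. Near a separating filter of a different index, the averaged error cannot decay with an exponent better than $\mu$, and this exponent is attained. With the Fisher metric and learning rate $1/t$, it gives the learning curve $t^{-1/a}$. For one source with $a<2$, the same invariant produces spurious minima in long causal FIR models.

We have not proved that every solution in $\mathcal T$ converges, and the exact order is established only for one source and for diagonal systems. For stochastic on-line rules we have only the pathwise bound (2.8). Truncated algorithms that are not descent methods for (2.2), and the effect of estimating the spectra in (7.1), remain to be studied.
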